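# THE COST OF THE INNER ITERATIONS IN THE INEXACT NEWTON-LIKE METHOD FOR INVERSE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton-like method of Chan, Chung and Xu solves $n$ shifted linear systems in each outer step, to the rough tolerance $1/4$. We bound from below the number of matrix-vector products needed when each system is solved by its own Krylov iteration in exact arithmetic. Let the systems share $s$ arbitrary preconditioners, with a correction of rank $\rho$ allowed for each shift. For a generic problem, and for starting points close enough to the solution in almost any direction, the first inexact step needs at least $n(n-1)/(s+2\rho+1)$ products. The bound is halved for untuned preconditioners that are not symmetric positive definite. The order $n^2/(s+\rho)$ is attained for every set of distinct eigenvalues, and for $s=1$, $\rho=0$ an example comes within $n/2$ of the bound. For symmetric Toeplitz problems and such starting points, MINRES started from zero cannot meet the tolerance in that step before it has solved the system exactly.

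*AMS subject classification:* 65F18, 65F10, 65F08, 15A22.

*Key words:* Inverse eigenvalue problem, inexact Newton-like method, shifted systems, preconditioning, lower bound.

## 1 Introduction

Let $A_1,\dots,A_n$ be real symmetric matrices of order $n\ge2$, and write

$$A(\mathbf c)=c_1A_1+\cdots+c_nA_n,\qquad \mathbf c\in\mathbb R^n .$$

Given $\lambda_1^*<\cdots<\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for a vector $\mathbf c^*$ for which these numbers are the eigenvalues of $A(\mathbf c^*)$. A Newton-like method of Friedland, Nocedal and Overton [11] updates $n$ approximate eigenvectors in each outer step by solving systems with the matrices $A(\mathbf c^k)-\lambda_i^*I$. Chan, Chung and Xu [5] proved that the convergence stays superlinear when these systems are solved only to a residual of $1/4$. Our aim is to find out how much work this tolerance can save, even with the best possible preconditioners.

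Later methods for the IEP avoid solving the Jacobian equation [13] or replace the inverse power step by dense matrix equations [1]. For a single eigenvector, the inner iterations of inexact inverse iteration have been bounded from above in [4, 8], and tuned preconditioners were designed to keep their number small [9]. A few preconditioners are used to serve many shifts in [3]. Lower bounds for linear systems are proved in [6]. They hold for all matrix-vector algorithms, but concern a worst-case matrix without a preconditioner. We know of no earlier lower bound for a given family of shifted matrices that holds over all preconditioners.

In this paper we prove such a bound for Krylov methods that treat the $n$ systems separately. Suppose that $s$ preconditioners are shared, with a correction of rank $\rho$ for each shift. For a generic IEP, and for starting points close enough to $\mathbf c^*$ in almost any direction, the first inexact step takes at least

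$$\frac{\omega\, n(n-1)}{s+2\rho+1}\tag{1.1}$$

products. Here $\omega$ is $1$ or $1/2$, depending on the form of the solver (see §3). The preconditioners may be dense and may be designed with full knowledge of $A(\mathbf c^*)$. If the Jacobian tolerance is set for a convergence rate below two, a cost of the same order recurs at all late steps for suitable admissible Jacobian residuals. We also construct preconditioners that attain the order of (1.1) for every spectrum.

These results assume exact arithmetic. They are local, and the neighborhood of $\mathbf c^*$ depends on the problem and on the preconditioners.

We recall the method in §2. In §3 we show that its fixed tolerance forces the inner iteration to reach the degree of a minimal polynomial. These degrees are bounded from below in §4. The matching constructions and the Toeplitz problem are treated in §5.

## 2 The Inexact Newton-Like Method

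Let $\lambda_i(\mathbf c)$ be the eigenvalues of $A(\mathbf c)$ in increasing order, with orthonormal eigenvectors $\mathbf q_i(\mathbf c)$. Put $f_i(\mathbf c)=\lambda_i(\mathbf c)-\lambda_i^*$ and $\boldsymbol\lambda^*=(\lambda_1^*,\dots,\lambda_n^*)^T$. Near $\mathbf c^*$ the $f_i$ are analytic, with Jacobian $[J(\mathbf c)]_{ij}=\mathbf q_i(\mathbf c)^TA_j\mathbf q_i(\mathbf c)$. We assume throughout that $J(\mathbf c^*)$ is nonsingular. All norms are 2-norms, and $1<\beta\le2$. The following is Algorithm 3 of [5].

**Algorithm 1: The Inexact Newton-Like Method**

1. *Set $\mathbf p_i^0=\mathbf q_i(\mathbf c^0)$ and obtain $\mathbf c^1$ from the Newton step $J(\mathbf c^0)\mathbf c^1=\boldsymbol\lambda^*$.*
2. *For $k=1,2,\dots$:*

   (a) *For each $i$, find $\mathbf v_i^k$ such that $\mathbf t_i^k=(A(\mathbf c^k)-\lambda_i^*I)\mathbf v_i^k-\mathbf p_i^{k-1}$ satisfies*
   $$\|\mathbf t_i^k\|\le 1/4.\tag{2.1}$$
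   (b) *Set $\mathbf p_i^k=\pm\mathbf v_i^k/\|\mathbf v_i^k\|$ and $[J_k]_{ij}=(\mathbf p_i^k)^TA_j\mathbf p_i^k$.*

   (c) *Find $\mathbf c^{k+1}$ such that*
   $$\|J_k\mathbf c^{k+1}-\boldsymbol\lambda^*\|\le\max_i\|\mathbf v_i^k\|^{-\beta}.\tag{2.2}$$

We abbreviate

$$A_*=A(\mathbf c^*),\quad \mathbf q_i=\mathbf q_i(\mathbf c^*),\quad B_i=A_*-\lambda_i^*I,\quad \Pi_i=I-\mathbf q_i\mathbf q_i^T,\quad e_k=\|\mathbf c^k-\mathbf c^*\|.$$

The signs do not affect $J_k$, and we choose them so that $\mathbf q_i^T\mathbf p_i^k\ge0$. We consider only steps in which (2.1) is eventually met, since otherwise there is no cost to bound.

We need the following estimates from [5, §4]. There is a constant $C$ such that, if $e_0$ is small enough, then $e_1\le Ce_0^2$ and

$$e_{k+1}\le Ce_k^\beta\le e_k/2,\qquad \|\mathbf p_i^k-\mathbf q_i\|\le Ce_k\qquad(k\ge0),\tag{2.3}$$

$$\|\mathbf v_i^k\|^{-1}\le4|f_i(\mathbf c^k)|,\qquad \|J_k\mathbf c^*-\boldsymbol\lambda^*\|\le Ce_k^2\qquad(k\ge1).\tag{2.4}$$

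All runs below start close enough to $\mathbf c^*$ for these to hold.

## 3 The Inner Iterations

We suppose that Step 2(a) returns

$$\mathbf v_i^k=\pi(T)\mathbf z,\qquad T=M\big(A(\mathbf c^k)-\lambda_i^*I\big),\tag{3.1}$$

where $M$ is a real preconditioner and $\pi$ is any real polynomial. Its degree $d_i^k$ is a lower bound for the number of products with $A(\mathbf c^k)$ made by the Krylov iteration. We allow two forms.

**Form I.** Here $\mathbf z=\mathbf p_i^{k-1}$, and $M$ is a continuous function of $(\mathbf c^k,\mathbf p_i^{k-1})$ with value $M_i$ at $(\mathbf c^*,\mathbf q_i)$. The matrix $M_i$ may be singular. This covers unpreconditioned Krylov methods whose initial guess is any multiple of $\mathbf p_i^{k-1}$, as in the experiments of [5]. It also covers tuned preconditioners having $\mathbf p_i^{k-1}$ as an eigenvector, and the projected preconditioners of Jacobi–Davidson type.

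**Form II.** Here $\mathbf z=M\mathbf p_i^{k-1}$, and $M$ is a Lipschitz function of $\mathbf c^k$ with nonsingular value $M_i$ at $\mathbf c^*$. This covers left, right and split preconditioning with initial guess zero.

We put $\omega=1$ in Form I, and also in Form II if all $M_i$ are symmetric positive definite. Otherwise $\omega=1/2$. The preconditioners are of *type $(s,\rho)$* if there are nonsingular matrices $P_1,\dots,P_s$ such that each $M_i$ differs from one of them by a matrix of rank at most $\rho$. Block methods, recycling across systems and flexible preconditioning are outside this model.

With $B_i^+$ the pseudoinverse of $B_i$, define

$$\mathbf w_i(\mathbf x)=-B_i^+A(\mathbf x)\mathbf q_i,\qquad m_i=\dim\mathbf w_i(\mathbb R^n),\qquad m=m_1+\cdots+m_n .$$

We call the IEP *full* if every $m_i$ has its largest possible value $n-1$. This is the generic case, and it occurs for every spectrum. For instance, take $\mathbf c^*=\boldsymbol\lambda^*$ and $A_j=\mathbf e_j\mathbf e_j^T+O_j$, where $\mathbf e_j$ is the $j$th coordinate vector and the $O_j$ are symmetric with zero diagonal and $\sum_j\lambda_j^*O_j=0$. Then $J(\mathbf c^*)=I$. Moreover $n-1$ of the $O_j$ are free, and for almost every choice their $i$th columns span $\mathbf e_i^\perp$ for all $i$.

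We first identify the error that the inner iteration has to remove.

**LEMMA 3.1.** *We have $\mathbf p_i^0=\mathbf q_i+\mathbf w_i(\mathbf c^0-\mathbf c^*)+O(e_0^2)$, and for $k\ge1$,*

$$\mathbf p_i^k=\mathbf q_i+\mathbf w_i(\mathbf c^k-\mathbf c^*)+O\big(e_ke_{k-1}+\|\mathbf t_i^k\|\,|f_i(\mathbf c^k)|\big).$$

PROOF. For $k\ge1$,

$$B_i\mathbf p_i^k=-A(\mathbf c^k-\mathbf c^*)\mathbf p_i^k\pm(\mathbf p_i^{k-1}+\mathbf t_i^k)/\|\mathbf v_i^k\| .$$

For $k=0$ the last term is replaced by $f_i(\mathbf c^0)\mathbf p_i^0$. Multiply by $B_i^+$, and use $B_i^+B_i=\Pi_i$ and $B_i^+\mathbf q_i=\mathbf 0$. The claim then follows from (2.3), (2.4), $f_i(\mathbf c^k)=O(e_k)$ and $\mathbf p_i^k=\mathbf q_i+\Pi_i\mathbf p_i^k+O(e_k^2)$. □

Let $T_i=M_iB_i$, and let $\bar T_i$ be the restriction of $\Pi_iT_i$ to $\mathbf q_i^\perp$. Since $T_i\mathbf q_i=\mathbf 0$, every polynomial $\psi$ satisfies

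$$\Pi_i\psi(T_i)=\psi(\bar T_i)\Pi_i .\tag{3.2}$$

Put $L_i=I$ in Form I and $L_i=M_i$ in Form II. For a subspace $H\subseteq\mathbb R^n$, let

$$V_i(H)=\Pi_iL_i\big(\operatorname{span}\{\mathbf q_i\}+\mathbf w_i(H)\big).$$

As $L_i$ is nonsingular and $\mathbf w_i(H)\perp\mathbf q_i$,

$$\dim V_i(H)\ge\dim\mathbf w_i(H)\ge m_i-\operatorname{codim}H.\tag{3.3}$$

Let $g_i(H)$ be the least degree of a nonzero polynomial $\psi$ for which $\psi(\bar T_i)$ vanishes on $V_i(H)$, and write $g_i=g_i(\mathbb R^n)$. For a full IEP, $g_i$ is the degree of the minimal polynomial of $\bar T_i$.

**LEMMA 3.2.** *There is a finite union $Z$ of proper subspaces of $H$ with the following property. Fix $i$ and $\mathbf x\in H\setminus Z$. Take any sequence of outer steps, from one run or from different runs, along which*

$$h=e_{k-1}\to0,\qquad \mathbf p_i^{k-1}=\mathbf q_i+h\mathbf w_i(\mathbf x)+o(h).\tag{3.4}$$

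*Then $d_i^k\ge\omega g_i(H)$ for all but finitely many of these steps.*

PROOF. Put $\mathbf a=\Pi_iL_i\mathbf q_i$ and $\mathbf b(\mathbf x)=\Pi_iL_i\mathbf w_i(\mathbf x)$. Consider the monic divisors $\psi$ of the characteristic polynomial of $\bar T_i$ with $\deg\psi<g_i(H)$ and $\psi(\bar T_i)\mathbf a=\mathbf 0$. There are finitely many. For each of them, $\{\mathbf x\in H:\psi(\bar T_i)\mathbf b(\mathbf x)=\mathbf 0\}$ is a proper subspace of $H$. Let $Z$ be the union of these subspaces over all such $\psi$ and all $i$.

Fix $\mathbf x\notin Z$ and write $\mathbf b=\mathbf b(\mathbf x)$. No nonzero polynomial of degree less than $g_i(H)$ annihilates both $\mathbf a$ and $\mathbf b$, because its greatest common divisor with the characteristic polynomial would do the same.

Suppose that $\deg\pi<\omega g_i(H)$ along a subsequence. Scale $\pi$ so that its coefficient vector has norm one. Passing to a further subsequence, $\pi\to\pi_0\ne0$ with $\deg\pi_0<\omega g_i(H)$. The vector $\pi(T)\mathbf z$ is now bounded and is a multiple of $\mathbf p_i^k$. Hence (2.3) gives

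$$\Pi_i\pi(T)\mathbf z=O(e_k)=o(h).\tag{3.5}$$

In Form I we have $T=MB_i+o(h)$ and $\Pi_i\pi(MB_i)\mathbf q_i=\mathbf 0$. By (3.4) and (3.5), $\Pi_i\pi(MB_i)\mathbf w_i(\mathbf x)\to\mathbf 0$. Thus $\pi_0(\bar T_i)\mathbf b=\mathbf 0$. Since $\mathbf a=\mathbf 0$, this is a contradiction.

In Form II we have $M=M_i+o(h)$, so (3.5) becomes

$$\pi(\bar T_i)(\mathbf a+h\mathbf b)=o(h).$$

In the limit, $\pi_0(\bar T_i)\mathbf a=\mathbf 0$. Multiplying the last display by $\pi_0(\bar T_i)/h$ then gives $\pi_0(\bar T_i)^2\mathbf b=\mathbf 0$. If $\omega=1/2$, the polynomial $\pi_0^2$ yields the contradiction. If $M_i$ is symmetric positive definite, then $T_i$, and hence $\bar T_i$, is diagonalizable. In that case $\pi_0(\bar T_i)\mathbf b=\mathbf 0$, and $\pi_0$ yields it. □

Note that (2.1) was used only through (2.3). Any other stopping rule that guarantees (2.3) is subject to the same lemma.

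**COROLLARY 3.3.** *Let $Z$ be the set of Lemma 3.2 for $H=\mathbb R^n$, and let $D$ be a compact set of unit vectors outside $Z$. There is an $\varepsilon>0$ such that $d_i^k\ge\omega g_i$ whenever $e_0\le\varepsilon$, $(\mathbf c^{k-1}-\mathbf c^*)/e_{k-1}\in D$, and either $k=1$ or $\mathbf t_i^{k-1}=\mathbf 0$.*

PROOF. Otherwise there is a sequence of violating steps with the same $i$, with $e_0\to0$, and with directions converging to some $\mathbf x\in D$. By Lemma 3.1 it satisfies (3.4), contrary to Lemma 3.2. □

## 4 Lower Bound Analysis

A preconditioner can make any one $g_i$ equal to $1$. We show that it cannot make many of them small at once. The tool is the discriminant

$$\Delta(X)=\prod_{a\ne b}(\mu_a-\mu_b)$$

of a matrix $X$ with eigenvalues $\mu_a$. Counting multiple eigenvalues along a pencil in this way is a classical idea, see Motzkin and Taussky [12] and Friedland [10]. We prove the form that we need.

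**LEMMA 4.1.** *Let $X(\lambda)$ be a square matrix, analytic near $\lambda_0$. Suppose that $\psi(X(\lambda_0))$ has nullity at least $N\ge0$ for a polynomial $\psi$ of degree $g\ge1$. Then $\Delta(X(\lambda))$ vanishes at $\lambda_0$ to order at least $N^2/g-N$.*

PROOF. Let $X$ have order $r$. The operator $Y\mapsto XY-YX$ has the $r^2$ eigenvalues $\mu_a-\mu_b$, and the $r$ of them with $a=b$ are zero. Therefore $\Delta(X)$ is the sum of its principal minors of order $r^2-r$. Let $\zeta$ be its nullity at $\lambda_0$. Each submatrix of order $r^2-r$ has nullity at least $\zeta-r$ there, so $\Delta$ vanishes to order at least $\zeta-r$.

For $X=X(\lambda_0)$, $\mu\in\mathbb C$ and $l\ge1$, put

$$\kappa_{\mu,l}=\dim\ker(X-\mu I)^l-\dim\ker(X-\mu I)^{l-1}.$$

Then $r=\sum\kappa_{\mu,l}$, and Frobenius' formula for the dimension of the commutant reads $\zeta=\sum\kappa_{\mu,l}^2$. The nullity $N'$ of $\psi(X)$ is a sum of $g$ of these numbers. By the Cauchy–Schwarz inequality,

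$$\zeta-r=\sum\kappa_{\mu,l}(\kappa_{\mu,l}-1)\ge\max\{0,\;N'^2/g-N'\}.$$

The right side is nondecreasing in $N'\ge 0$, and $N'\ge N$. □

We now come to the main lemma.

**LEMMA 4.2.** *Let the preconditioners be of type $(s,\rho)$. For each $i$, let $\psi_i\ne0$ be a polynomial such that $\psi_i(\bar T_i)$ has nullity at least $N_i\ge0$. Then*

$$\sum_i\deg\psi_i\ge\Phi\Big(\sum_iN_i\Big),\qquad\text{where}\quad \Phi(N)=\frac{N^2}{s\,n(n-1)+(2\rho+1)N}.$$

PROOF. Let $P$ be one of $P_1,\dots,P_s$ and put $X(\lambda)=P(A_*-\lambda I)$. Then $\Delta(X(\lambda))$ is a polynomial of degree at most $n(n-1)$.

We claim that it is not identically zero. The polynomial $F(\lambda,\mu)=\det(\mu I-X(\lambda))$ has total degree $n$, and $F(\lambda,0)$ has $n$ distinct roots. So every factor of $F$ keeps its degree on the line $\mu=0$, and none can be repeated. Hence $F(\lambda,\cdot)$ has distinct roots for all but finitely many $\lambda$, which proves the claim.

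Assign to each $i$ one $P$ with $\operatorname{rank}(M_i-P)\le\rho$. Let $\nu_i\ge0$ be the order of vanishing of the corresponding discriminant at $\lambda_i^*$. The shifts are distinct, so

$$\sum_i\nu_i\le s\,n(n-1).\tag{4.1}$$

We may discard the indices with $N_i=0$. For the others, $\gamma_i=\deg\psi_i\ge1$. By (3.2), $\operatorname{rank}\psi_i(T_i)\le\operatorname{rank}\psi_i(\bar T_i)+1$, so $\psi_i(T_i)$ has nullity at least $N_i$. The range of $\psi_i(T_i)-\psi_i(PB_i)$ lies in

$$\sum_{j<\gamma_i}T_i^j\operatorname{range}(M_i-P),$$

which has dimension at most $\rho\gamma_i$ (compare [7]). Thus $\psi_i(PB_i)$ has nullity at least $N_i-\rho\gamma_i$. If this number is nonnegative, Lemma 4.1 gives

$$\nu_i\ge\frac{(N_i-\rho\gamma_i)^2}{\gamma_i}-(N_i-\rho\gamma_i)\ge\frac{N_i^2}{\gamma_i}-(2\rho+1)N_i .$$

If it is negative, then so is the last expression, which is therefore still a lower bound for $\nu_i$. With $N=\sum N_i$, (4.1) yields

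$$\sum_i N_i^2/\gamma_i\le s\,n(n-1)+(2\rho+1)N .$$

The lemma follows from $N^2\le(\sum\gamma_i)(\sum N_i^2/\gamma_i)$. □

**THEOREM 4.3.** *Let the inner solver have Form I or II, with preconditioners of type $(s,\rho)$. There is a finite union $Z$ of proper subspaces of $\mathbb R^n$ with the following property. For every compact set $D$ of unit vectors outside $Z$ there is an $\varepsilon>0$ such that, if $\mathbf c^0=\mathbf c^*+h\mathbf x$ with $\mathbf x\in D$ and $0<h\le\varepsilon$, then*

$$\sum_{i=1}^nd_i^1\ \ge\ \omega\sum_{i=1}^ng_i\ \ge\ \frac{\omega\,m^2}{s\,n(n-1)+(2\rho+1)m}.\tag{4.2}$$

*For a full IEP the right side equals (1.1). Without preconditioning, $d_i^1\ge m_i$ for every $i$.*

PROOF. The first inequality is Corollary 3.3. The second is Lemma 4.2 with $N_i=m_i$, which is allowed by (3.3). For a full IEP, $m=n(n-1)$. Finally, if $M_i=I$ then $\bar T_i$ has simple eigenvalues. The nullity of $\psi(\bar T_i)$ is then at most $\deg\psi$, so $g_i\ge m_i$. □

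Next we show that a cost of this order need not disappear after the first step.

**THEOREM 4.4.** *Let the solver be as in Theorem 4.3, and let $\beta<2$. For a proper subset $\mathcal I$ of $\{1,\dots,n\}$, put*

$$m'=\sum_{i\in\mathcal I}\max\{m_i-|\mathcal I|,0\}.$$

*For every $\mathbf c^0$ close enough to $\mathbf c^*$, and whatever polynomials are used in (3.1), the iterates $\mathbf c^2,\mathbf c^3,\dots$ can be chosen subject to (2.2) so that $\sum_id_i^k\ge\omega\Phi(m')$ for all large $k$.*

PROOF. Let $H=\{\mathbf x:[J(\mathbf c^*)\mathbf x]_i=0\text{ for } i\in\mathcal I\}$. Pick a unit vector $\mathbf x\in H$ outside the set $Z$ of Lemma 3.2.

By (2.1), $\|\mathbf v_i^k\|\le\frac54|f_i(\mathbf c^k)|^{-1}$. Since $J(\mathbf c^*)$ is nonsingular, the right side of (2.2) is at least a fixed positive multiple of $e_k^\beta$. As $\beta<2$ and $J_k$ is bounded, (2.4) provides a constant $\alpha>0$ such that every point within $\alpha e_k^\beta$ of $\mathbf c^*$ is an admissible $\mathbf c^{k+1}$.

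Choose it with direction within $1/k$ of $\mathbf x$. We can also arrange that all $f_i(\mathbf c^{k+1})\ne0$, so that the next systems are nonsingular. Then $f_i(\mathbf c^k)=o(e_k)$ for $i\in\mathcal I$. By Lemma 3.1, (3.4) holds for these $i$, whatever the residuals $\mathbf t_i^k$ are. Now apply Lemma 3.2, (3.3) and Lemma 4.2. □

For a full IEP and $|\mathcal I|=\lfloor n/2\rfloor$ we have $m'\sim n^2/4$, so the bound again has order $n^2/(s+\rho)$.

One may also shift the preconditioner together with the matrix, as in Davidson's method. The usual upper bound is then given by the rank of the approximation error. It turns out to be correct on average, up to a factor of about three.

**THEOREM 4.5.** *Let the IEP be full, and let $M_i=(G-\lambda_i^*I)^{-1}$, where $G$ is symmetric and has no $\lambda_i^*$ as an eigenvalue. If $r=\operatorname{rank}(A_*-G)\ge2$, then*

$$\frac{n^2(r-1)}{3n-r}\le\sum_{i=1}^ng_i\le nr .$$

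PROOF. By the spectral theorem, $A_*-G=UV^T$ with $U,V\in\mathbb R^{n\times r}$ and $V^TU$ nonsingular. Put $S(\lambda)=V^T(G-\lambda I)^{-1}U$. We have $T_i=I+M_iUV^T$. The range of $M_iU$ is invariant under $T_i$ and contains $\mathbf q_i$. On this subspace $T_i$ is similar to $I+S(\lambda_i^*)$, and on the quotient it is the identity. Hence $g_i\le r$.

For the lower bound, consider

$$F(\lambda,t)=\det(G-\lambda I+tUV^T)=\det(G-\lambda I)\det(I+tS(\lambda)).$$

It has total degree $n$ and $F(\lambda,1)$ has $n$ distinct roots, so it has no repeated factor. Its degree in $t$ is $r$, because $\lambda S(\lambda)\to-V^TU$ as $\lambda\to\infty$. Its discriminant in $t$, which is

$$\pm\det(G-\lambda I)^{2r-2}\Delta(S(\lambda)),$$

is therefore a nonzero polynomial. The degree of this polynomial is at most $n(2r-2)-r(r-1)=(r-1)(2n-r)$.

If $\psi$ is the minimal polynomial of $\bar T_i$, then $\psi(T_i)$ has rank at most one. So $\psi(I+S(\lambda_i^*))$ has nullity at least $r-1$. Since $\Delta(I+S)=\Delta(S)$, Lemma 4.1 gives

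$$\sum_i\Big(\frac{(r-1)^2}{g_i}-(r-1)\Big)\le(r-1)(2n-r).$$

Thus $\sum1/g_i\le(3n-r)/(r-1)$, and the Cauchy–Schwarz inequality finishes the proof. □

Theorem 4.3 gives no value for $\varepsilon$. Without preconditioning, a quadratic bound also holds under explicit conditions. Its proof is a standard trace argument, of the kind used to bound the rank of a perturbed identity matrix [2].

**PROPOSITION 4.6.** *Let $M=I$ and $y_{ij}=\mathbf q_j(\mathbf c^k)^T(A(\mathbf c^k)-\lambda_i^*I)\mathbf p_i^{k-1}$. Let $\mathcal I$ be a set of $N\ge2$ indices. Suppose that $|\mathbf q_i(\mathbf c^k)^T\mathbf p_i^{k-1}|\ge\sqrt3/2$ and $|y_{ii}|\le\theta|y_{ij}|$ for all distinct $i,j\in\mathcal I$. Then*

$$\sum_{i\in\mathcal I}(d_i^k+1)\ge\frac{N(N+1)}{2(1+\theta^2)} .$$

PROOF. Write $\lambda_j=\lambda_j(\mathbf c^k)$, and let $\pi_i$ be the polynomial used for system $i$. By (2.1), the vector $\mathbf p_i^{k-1}+\mathbf t_i^k$ is nonzero and lies within $15^\circ$ of $\mathbf p_i^{k-1}$, hence within $45^\circ$ of $\pm\mathbf q_i(\mathbf c^k)$. Its coordinates in the eigenvector basis are $\pi_i(\lambda_j)y_{ij}$. Therefore

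$$\sum_{j\ne i}\pi_i(\lambda_j)^2y_{ij}^2\le\pi_i(\lambda_i)^2y_{ii}^2\ne0,\qquad\text{and so}\qquad \sum_{j\in\mathcal I}\pi_i(\lambda_j)^2\le(1+\theta^2)\pi_i(\lambda_i)^2 .$$

Let $E_d$ be the orthogonal projector onto $\{(\pi(\lambda_j))_{j\in\mathcal I}:\deg\pi\le d\}$. Its trace is at most $d+1$, and $[E_d]_{ii}\ge1/(1+\theta^2)$ whenever $d_i^k\le d$. Hence the $l$th smallest of the numbers $d_i^k+1$ is at least $l/(1+\theta^2)$. Summing over $l$ gives the result. □

## 5 Examples

In this section we show how close Theorem 4.3 is to the truth. The preconditioners constructed here serve only this purpose, and we make no claim about their cost or conditioning. We begin with a converse to Corollary 3.3.

**LEMMA 5.1.** *Let the IEP be full, and use Form I with $M=M_i$ constant. Suppose that the minimal polynomial $\psi$ of $\bar T_i$ satisfies $\psi(0)\ne0$.*

(i) *The vector $\psi(T)\mathbf p_i^{k-1}$, once normalized, is within $O(e_k)$ of $\pm\mathbf q_i$.*

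(ii) *Suppose also that $M_i$ is nonsingular and has $\mathbf q_i$ as an eigenvector. For almost every unit vector $\mathbf x$ and all small $h>0$, a multiple of $\psi(T)\mathbf p_i^0$ satisfies (2.1) in the run from $\mathbf c^0=\mathbf c^*+h\mathbf x$.*

PROOF. By (3.2), $\Pi_i\psi(T)=O(e_k)$, while $\psi(T)\mathbf p_i^{k-1}=\psi(0)\mathbf q_i+O(e_{k-1})$. This proves (i).

For (ii), the Newton step gives $(\mathbf p_i^0)^TA(\mathbf c^1)\mathbf p_i^0=\lambda_i^*$ and $e_1=O(h^2)$. Inserting Lemma 3.1, we find

$$f_i(\mathbf c^1)=-h^2\,\mathbf w_i(\mathbf x)^TB_i\mathbf w_i(\mathbf x)+O(h^3).$$

As $\mathbf w_i$ maps onto $\mathbf q_i^\perp$, the coefficient of $h^2$ is nonzero for almost every $\mathbf x$.

Zero is a simple eigenvalue of $T_i$. So $T$ has a simple eigenvalue $\eta$ near zero, with eigenvector $\mathbf u=\mathbf q_i+O(h^2)$ and spectral projector $E$. Taking determinants in (3.1) shows that $\eta$ has the same order as $f_i(\mathbf c^1)$, namely $h^2$. Moreover $\psi(T)(I-E)=O(h^2)$, since this matrix vanishes when $\mathbf c^1=\mathbf c^*$, and $(I-E)\mathbf p_i^0=O(h)$. Hence

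$$(A(\mathbf c^1)-\lambda_i^*I)\,\psi(T)\mathbf p_i^0=(\psi(0)+o(1))\,\eta\,M_i^{-1}\mathbf u+O(h^3).$$

The direction of this vector tends to $\pm\mathbf q_i$, and $\mathbf p_i^0\to\mathbf q_i$. This proves (ii). □

**THEOREM 5.2.** *Let the IEP be full, $1\le s\le n$ and $0\le\rho<n$.*

(a) *If $\lambda_j^*=-\cot\frac{j\pi}{n+1}$, one symmetric positive definite preconditioner gives $\sum g_i=\lfloor n^2/2\rfloor$.*

(b) *For every spectrum there is a solver of Form II and type $(s,0)$ that solves all nonsingular inner systems exactly, with $\sum_id_i^k\le\frac n2(3\lceil n/s\rceil-1)$ at every step.*

(c) *If $s$ divides $n$ and the $\lambda_j^*$ are the zeros of the Chebyshev polynomial of degree $n$, there are preconditioners of type $(s,0)$ with $\sum g_i\le n^2/s$.*

(d) *For every spectrum there are preconditioners of type $(1,\rho)$ with $\sum g_i\le n\lceil(n-1)/(\rho+1)\rceil$.*

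*Both parts of Lemma 5.1 apply in (a) and (d), and part (i) applies in (c).*

PROOF. (a) Put $\theta_j=j\pi/(n+1)$ and $P=\sum_j\sin^2\theta_j\,\mathbf q_j\mathbf q_j^T$. The matrix $PB_i$ is symmetric, with eigenvalues

$$\sin^2\theta_j\,(\cot\theta_i-\cot\theta_j)=\frac{\cos\theta_i-\cos(2\theta_j-\theta_i)}{2\sin\theta_i},\qquad 1\le j\le n .$$

Only $j=i$ gives zero. Distinct indices $j,l$ give the same value exactly when $j+l\equiv i \pmod{n+1}$. So $g_i$ is the number of orbits of the involution $j\mapsto i-j$ on the $n-1$ residues other than $0$ and $i$. That is, $g_i=(n-1+\varphi_i)/2$, where $\varphi_i$ counts the solutions of $2j\equiv i$. The sum of the $\varphi_i$ is $n$ for even $n$ and $n-1$ for odd $n$, which gives the claim.

(b) Divide the shifts into $s$ groups of size at most $\lceil n/s\rceil$. Let $x_1,\dots,x_K$ be one group, and extend this list periodically. Define

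$$\mathbf u_1=\mathbf q_1+\cdots+\mathbf q_n,\qquad \mathbf u_{j+1}=(A(\mathbf c)-x_jI)\mathbf u_j .\tag{5.1}$$

For $\mathbf c$ near $\mathbf c^*$, the vector $\mathbf u_1$ is cyclic for $A(\mathbf c)$, so $\mathbf u_1,\dots,\mathbf u_n$ is a basis. Define $M\mathbf u_j=\mathbf u_{j-1}$ for $1\le j\le n$, where $\mathbf u_0=\mathbf u_n$. This $M$ is nonsingular and analytic in $\mathbf c$. For $1\le l\le K$ and $T=M(A(\mathbf c)-x_lI)$,

$$(T-I)\mathbf u_j=(x_j-x_l)M\mathbf u_j,\qquad 1\le j\le n-1.\tag{5.2}$$

The coefficient vanishes when $j\equiv l\pmod K$. Hence $\operatorname{span}\{\mathbf u_l,\dots,\mathbf u_{n-1}\}$ is invariant, and $(T-I)^K=0$ on it. This subspace has codimension $l$, so the minimal polynomial of $T$ has degree at most $K+l$. If $T$ is nonsingular, the exact solution $T^{-1}M\mathbf p_i^{k-1}$ therefore has the form (3.1) with degree at most $K+l-1$. These degrees sum to $K(3K-1)/2$ over the group, and (b) follows.

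(c) Let $K=n/s$, and let $\tau_j$ be the Chebyshev polynomial of degree $j$. Since $\tau_n=\tau_s\circ\tau_K$, the spectrum splits into $s$ groups of $K$ points, on each of which $\tau_K$ is constant. Let $R_a$ be the monic polynomial whose roots form group $a$, and let $U_a$ be the corresponding invariant subspace of $A_*$. For $b\ne a$, the difference $R_a-R_b$ is a nonzero constant $\sigma_b$.

Fix a group $a$, with shifts $x_1,\dots,x_K$. On each $U_b$, start from a cyclic vector $\mathbf u_1$ and form a basis $\mathbf u_1,\dots,\mathbf u_K$ by the recursion in (5.1) with $\mathbf c=\mathbf c^*$. Then $\mathbf u_{K+1}=R_a(A_*)\mathbf u_1$ equals $\sigma_b\mathbf u_1$ for $b\ne a$, and $\mathbf 0$ for $b=a$. Define $M\mathbf u_j=\mathbf u_{j-1}$ for $2\le j\le K$ and $M\mathbf u_1=\mathbf u_K/\sigma_b$, where $\sigma_a=1$.

Let $T=M(A_*-x_lI)$. For $b\ne a$, (5.2) holds for all $j\le K$. So $T-I$ is a weighted cyclic shift on $U_b$ with one zero weight, and $(T-I)^K=0$ there. On $U_a$ the only difference is that the term $\mathbf u_K$ is missing from $T\mathbf u_K$. The characteristic polynomial there is thus $\mu(\mu-1)^{K-1}$. Consequently $(\bar T_i-I)^K=0$ for every shift in the group, and $g_i\le K$.

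(d) Let $K=\lceil(n-1)/(\rho+1)\rceil$. Split $\mathbf q_i^\perp$ into at most $\rho+1$ subspaces spanned by eigenvectors, the first of dimension $K$ and the others of dimension at most $K$. On each of them $B_i$ is nonsingular with simple eigenvalues. By the pole assignment theorem [16], a real matrix with a cyclic vector can be given any real monic characteristic polynomial of the right degree by a change of rank at most one.

On every subspace but the first, choose $B_i+\mathbf u\mathbf y^T=(I+\mathbf u\mathbf y^TB_i^{-1})B_i$ to have distinct eigenvalues taken from those on the first. Let $M_i$ consist of these left factors, and of the identity on the first subspace and on $\mathbf q_i$. Then $M_i$ is nonsingular, $\operatorname{rank}(M_i-I)\le\rho$, and $\bar T_i$ is diagonalizable with $K$ distinct nonzero eigenvalues. □

By (b) and (d), the order $n^2/(s+\rho)$ in (1.1) is optimal for every full IEP. By (a), the bound $n(n-1)/2$ for one preconditioner cannot be raised by more than $n/2$. This example is a dual form of the regular $(n+1)$-gon, the classical configuration determining few directions (see [15]).

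Part (c) shows that the bound on $\sum g_i$ is also asymptotically exact as $s\to\infty$. There we obtain the eigenvector accuracy in (2.3), and we do not claim (2.1). For large $s$ and a general spectrum, we have not determined the best constant.

Preconditioners that commute with $A_*$ cannot reach the order $n^2/s$. To see this, let $P=\sum_j a_j\mathbf q_j\mathbf q_j^T$ be nonsingular and serve $K$ shifts of a full IEP. For each such shift, the $n$ distinct points $(a_j\lambda_j^*,a_j)$ lie on $g_i+1$ parallel lines. This gives $nK$ incidences with $L=\sum(g_i+1)\le n^2$ distinct lines. The Szemerédi–Trotter theorem [14] bounds the number of incidences by $O((nL)^{2/3}+n+L)$. Hence $L=\Omega(n^{1/2}K^{3/2})$ once $K$ exceeds an absolute constant. Summing over the groups and using convexity, we get $\sum g_i=\Omega(n^2/\sqrt s)$ when $\rho=0$ and $s/n$ is below an absolute constant.

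We end with the test problem of [5], which is not full.

**COROLLARY 5.3.** *Let $A(\mathbf c)$ be the symmetric Toeplitz matrix with first column $\mathbf c$. Put $n_i=\lceil n/2\rceil$ if $\mathbf q_i$ is symmetric under reversal of its entries, and $n_i=\lfloor n/2\rfloor$ if it is skew-symmetric. Then $m_i=n_i-1$, and (4.2) holds with $m=\lfloor(n-1)^2/2\rfloor$.*

*Suppose moreover that Step 2(a) uses unpreconditioned MINRES with initial guess zero. Let $D$ and $\varepsilon$ be as in Corollary 3.3, let $e_0\le\varepsilon$, and let $(\mathbf c^j-\mathbf c^*)/e_j\in D$ for $0\le j<k$. Then at step $k$, (2.1) is first met after $n_i$ iterations, and $\mathbf t_i^k=\mathbf 0$.*

PROOF. Every $A(\mathbf c)$ commutes with reversal. So $\mathbf q_i$ lies in one of the two parity subspaces. This subspace $U$ has dimension $n_i$ and is invariant under all $A(\mathbf c)$.

Suppose that $\mathbf y\in U$ is orthogonal to $A(\mathbf x)\mathbf q_i$ for all $\mathbf x$. Let $y(z)$ and $q(z)$ be the polynomials with coefficient vectors $\mathbf y$ and $\mathbf q_i$. The orthogonality says that $y(z)q(1/z)+y(1/z)q(z)=0$. Because the two vectors have the same parity, the two terms are equal. Hence $\mathbf y=\mathbf 0$. Thus the vectors $A(\mathbf x)\mathbf q_i$ fill $U$, and $m_i=n_i-1$. Summation gives $m$.

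The MINRES iterate after $d$ iterations has degree at most $d-1$ in (3.1). If $k=1$ or $\mathbf t_i^{k-1}=\mathbf 0$, Corollary 3.3 and $g_i\ge m_i$ show that (2.1) requires $d\ge n_i$. All vectors involved lie in $U$, so the iterate with $d=n_i$ is the exact solution. Induction on $k$ completes the proof. □

Under these hypotheses, Step 2(a) is an exact inverse power step. With products computed by the fast Fourier transform it costs order $n^3\log n$ operations, which is more than a dense eigendecomposition. For $n=60$, the size used in [5], Theorem 4.3 gives at least $1740$ products for the first step without preconditioning, and exact termination takes at most $1800$. The counts reported in [5, Table 5.2] exceed $1800$ per outer step for both the exact and the inexact method. The saving observed there in the inverse power step thus comes from iterations that exact arithmetic would not need.
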